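# ONE-SIDED LINEAR PROCESSES: A DICHOTOMY FOR THE LOCAL EMPIRICAL PROCESS APPLIED TO THE LIMIT LAW OF THE MODE ESTIMATOR

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We determine the limit law of Chernoff's mode estimator for samples from a real, one-sided linear process. The process need not be mixing, and the errors need have neither a density nor a mean. We assume a bounded marginal density that is smooth at the relevant points, a nondegenerate mode, and a decay condition on the coefficients. For finite variance, decay of order $k^{-\tau}$ with $\tau>3/2$ suffices. If the errors have atoms, we also impose a Fourier integrability condition. It holds for infinitely divisible errors when the marginal density has an integrable second derivative, and for all nondegenerate errors when the coefficients are of exact polynomial order.

Under these assumptions the local empirical process has a Brownian limit, except for one family: the ARMA processes with autoregressive polynomial $1-\rho z^k$ whose errors have an atom. For this family the local limits are computed explicitly. If the window satisfies $\ell_n\to0$ and $n\ell_n^5\to\infty$, the mode estimator has the same limit law as for independent observations, even in the exceptional family. If the window is fixed, that family produces other laws.

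AMS subject classification: primary 62M10, 62G20; secondary 60F17, 60E10.

Key words and phrases: linear processes, local empirical processes, concentration functions, mode estimation, Chernoff's distribution.

## 1. INTRODUCTION, NOTATION, ASSUMPTIONS

Chernoff (1964) estimated the mode of a density by the midpoint of the interval of given length that contains the most observations. For independent data he found the limit law to be a multiple of

$$(1.1)\quad V=\operatorname{argmax}_{t\in\mathbb R}\,(B(t)-t^2),$$

where $B$ is a standard two-sided Brownian motion. Chanda and Ruymgaart (1987) studied this estimator for linear processes. In view of the non-mixing autoregression of Rosenblatt (1980), they required smoothness of the marginal distribution only. They obtained almost sure bounds of order slower than $n^{-1/5}$. The exact rate and the limit law were not determined.

Later work does not settle these questions. Seo and Otsu (2018) extend the cube root theory of Kim and Pollard (1990) to dependent data, but require absolute regularity at an exponential rate. The local results of Wu and Mielniczuk (2002) and Wu (2006) avoid mixing by assuming a smooth error density. Dedecker and Prieur (2007) allow discrete errors, but their limit theorem is for the empirical process on the global scale.

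The difficulty lies in the probability that $X_0$ and $X_k$ both fall in given intervals of length $h$. A bounded bivariate density makes it $O(h^2)$. Without one it may be of order $h$, and then it enters the local limit. In Section 2 we reduce the local limit to these probabilities. In Section 3 we show, under Assumption 1.3 below, that they are $o(h)$ uniformly in the positions of the intervals, unless the errors have an atom and the coefficients are eventually geometric with step $k$. Section 4 gives the limit laws of the density and mode estimators. Section 5 verifies the assumptions in examples and shows that the exponent in Assumption 1.3 is sharp for the dichotomy.

Clustering at periodic points is well known for expanding maps; see Hirata (1993) and Freitas, Freitas and Todd (2012). The new point here is a converse: within the present class of processes, an exact linear recursion is the only source of local clustering. Unlike Chanda and Ruymgaart, we treat only one-sided filters, and our conclusions concern convergence in distribution.

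ASSUMPTION 1.1. *The errors $Z_j$ $(j\in\mathbb Z)$ are real and i.i.d., $a_0\ne0$, and*

$$(1.2)\quad X_i=\sum_{k\ge0}a_kZ_{i-k}$$

*converges in probability. The distribution function $F$ of $X_0$ has a bounded density $f$.*

ASSUMPTION 1.2. *There are $\kappa>1$ and constants $c_m$ such that the variables $X_{i,m}=c_m+\sum_{0\le k<m}a_kZ_{i-k}$ satisfy*

$$(1.3)\quad E\min\{1,(X_i-X_{i,m})^2\}=O(m^{-2\kappa}).$$

For one-sided filters this follows from Assumption 1.2 of Chanda and Ruymgaart (see Section 5). Let $\chi$ and $\varphi$ be the characteristic functions of $Z_0$ and $X_0$.

ASSUMPTION 1.3. *Either $Z_0$ has no atoms, or for some $0<p<1$*

$$(1.4)\quad \sup_{t_0,t_1,\ldots\in\mathbb R}\ \int_{-\infty}^\infty\prod_{j\ge0}|\chi(a_js+t_j)|^p\,ds<\infty .$$

For infinitely divisible errors, (1.4) is equivalent to $\int|\varphi|^p<\infty$, a condition on the marginal distribution alone (Proposition 5.1).

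We write $\mathcal F_i=\sigma(Z_j:j\le i)$, $X_{i,\infty}=X_i$, and $|I|$ for Lebesgue measure. For a function $\Psi$ and $I=(x,y]$ we put $\Psi\{I\}=\Psi(y)-\Psi(x)$. Generic constants $c,C\in(0,\infty)$ may depend on the process and on fixed parameters such as the order of a moment. They do not depend on the sample size, the truncation level or the position of an interval.

By (1.3), $|X_i-X_{i,m}|\le Cm^{-\kappa}$ with probability at least $1/2$. This difference is independent of $X_{i,m}$ and $f$ is bounded, so every interval $I$ satisfies

$$(1.5)\quad P(X_{i,m}\in I)\le C(|I|+m^{-\kappa}).$$

For $1\le k\le m\le\infty$, the variable $X_{i,k}$ is independent of $\mathcal F_{i-k}$, while $X_{i,m}-X_{i,k}$ is $\mathcal F_{i-k}$-measurable. Hence, for any $\mathcal F_{i-k}$-measurable random interval $I$,

$$(1.6)\quad P(X_{i,m}\in I\mid\mathcal F_{i-k})\le C(\min\{1,|I|\}+k^{-\kappa}).$$

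Conditioning on $X_i-X_{i,m}$ also gives

$$(1.7)\quad \sup_xP\big(1\{X_i\le x\}\ne1\{X_{i,m}\le x\}\big)\le Cm^{-\kappa}.$$

## 2. A LOCAL INVARIANCE PRINCIPLE

Let $S_n(x)=\sum_{i=1}^n(1\{X_i\le x\}-F(x))$. We consider scales $h=h_n$ with

$$(2.1)\quad n^{-1/3}\le h\le n^{-\eta},\quad\text{for some }\eta>0\text{ and all large }n.$$

We use a moment argument that goes back to Khasminskii (1959).

LEMMA 2.1. *Let $\zeta_1,\dots,\zeta_b$ be indicators adapted to a filtration $\mathcal G_0\subset\dots\subset\mathcal G_b$, with sum $N$. Suppose that $\sum_{i>j}E(\zeta_i\mid\mathcal G_j)\le A$ for all $j\ge1$, where $A$ is $\mathcal G_0$-measurable. Then, for $r\in\mathbb N$,*

$$E(N^r\mid\mathcal G_0)\le r!\,(1+A)^{r-1}E(N\mid\mathcal G_0).$$

PROOF. We have $N^r\le r!\sum_{i_1\le\dots\le i_r}\zeta_{i_1}\cdots\zeta_{i_r}$. Sum over $i_r,\dots,i_2$ in turn, each time conditioning at the preceding index. Q.E.D.

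We also use the inequality of Rosenthal (1970): for independent $Y_j$ and $r\ge2$,

$$E\Big|\sum(Y_j-EY_j)\Big|^r\le C\Big[\Big(\sum EY_j^2\Big)^{r/2}+\sum E|Y_j|^r\Big].$$

The single truncation of Chanda and Ruymgaart is replaced by a telescoping sum of truncations, a device found for instance in Liu, Xiao and Wu (2013).

THEOREM 2.1. *Let Assumptions 1.1 and 1.2 and condition (2.1) hold. There are continuous processes $\tilde S_n$ such that, for every $K>0$ and every integer $r\ge2$,*

$$(2.2)\quad \sup_{|x|\le K}|S_n(x)-\tilde S_n(x)|=o_P((nh)^{1/2}),$$

$$(2.3)\quad \|\tilde S_n\{I\}\|_r\le C(n|I|)^{1/2},\quad\textit{for all intervals with }|I|\le h.$$

PROOF. Since $\kappa>1$, we can fix $\gamma$ with $1/\kappa<\gamma<3/(2+\kappa)$. Put

$$m_0=2\lceil h^{-\gamma}\rceil,\qquad w=m_0^{-\kappa},\qquad L=(nw)^{1/2}.$$

By (2.1),

$$(2.4)\quad m_0h\to0,\qquad m_0=o(L),\qquad w/h=O(n^{-\eta'})\ \text{ for some }\eta'>0.$$

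Let $S_{n,m}(x)=\sum_{i=1}^n(1\{X_{i,m}\le x\}-P(X_{i,m}\le x))$.

*The first truncation.* Let $|I|\le Ch$, and let $N$ count the $X_{i,m_0}\in I$ over a block of $b\le m_0$ consecutive indices. By (1.6) and (2.4), Lemma 2.1 applies with bounded $A$. With (1.5) this gives

$$(2.5)\quad EN^r\le Cb(|I|+w).$$

Alternate blocks of length $m_0$ are independent, and $nw\to\infty$. Rosenthal's inequality therefore yields

$$(2.6)\quad \|S_{n,m_0}\{I\}\|_r\le C(n(|I|+w))^{1/2}.$$

Let $\tilde S_n$ be the linear interpolation of $S_{n,m_0}$ on the grid $w\mathbb Z$. Then (2.3) follows from (2.6).

*Successive truncations.* Fix $x$ and $m=2^jm_0$, $j\ge0$. Put

$$\Delta_i=1\{X_{i,2m}\le x\}-1\{X_{i,m}\le x\},\qquad R_i=|X_{i,2m}-X_{i,m}|,\qquad\bar R_i=\min\{1,R_i\}.$$

Then $R_i$ is $\mathcal F_{i-m}$-measurable and $E\bar R_i^2\le Cm^{-2\kappa}$. Call $i$ *exceptional* if $\bar R_i>L/m$; this does not depend on $x$. The expected number of exceptional $i\le n$, summed over all levels $m$, is at most

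$$(2.7)\quad C\sum_m nm^{2-2\kappa}L^{-2}\le Cm_0^{2-\kappa}=o(L).$$

For the other indices we use

$$|\Delta_i|\,1\{\bar R_i\le L/m\}\le\zeta_i:=1\{|X_{i,m}-x|\le R_i,\ \bar R_i\le L/m\}.$$

Consider a block $i_0<i\le i_0+b$ with $b\le m/2$. Let $N=\sum\zeta_i$ and $A_0=\sum(\bar R_i+m^{-\kappa})$, with both sums over the block. All its $R_i$ are measurable with respect to $\mathcal G_0=\mathcal F_{i_0-m/2}$. By (1.6) and $\sum k^{-\kappa}<\infty$, for every $i'$ in the block,

$$E(N\mid\mathcal G_0)\le CA_0,\qquad\sum_{i'<i\le i_0+b}E(\zeta_i\mid\mathcal F_{i'})\le C(1+\min\{A_0,L\}).$$

Moreover $\|A_0\|_2\le Cbm^{-\kappa}\le C$. Lemma 2.1 now gives, for $r\ge2$,

$$EN^r\le CL^{r-2}E[A_0(1+A_0)]\le CL^{r-2}bm^{-\kappa}.$$

Cut $\{1,\dots,n\}$ into blocks of length $m/2$, the last possibly shorter. Blocks whose numbers agree modulo 5 are independent. Since $nm^{-\kappa}\le L^2$, Rosenthal's inequality yields

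$$(2.8)\quad \Big\|\sum_{i=1}^n\big(\Delta_i1\{\bar R_i\le L/m\}-E\Delta_i1\{\bar R_i\le L/m\}\big)\Big\|_r\le CL .$$

*Conclusion.* The grid $\Gamma=(w/n)\mathbb Z\cap[-K-1,K+1]$ has $O(n^2)$ points. Let $m_1$ be the first level exceeding $n^3$. By (1.7), $S_n=S_{n,m_1}$ on $\Gamma$ with probability tending to one. There are $O(\log n)$ levels below $m_1$, and $r$ is arbitrary. Thus (2.7) and (2.8) give

$$\max_\Gamma|S_n-S_{n,m_0}|=O_P(n^\epsilon L)\quad\text{for every }\epsilon>0.$$

By (2.6), the same bound holds for the largest increment of $S_{n,m_0}$ between points of $\Gamma$ at distance at most $w$. Between neighbours $x'<x''$ in $\Gamma$, monotonicity gives $S_n(x')-Cw\le S_n\le S_n(x'')+Cw$. The left side of (2.2) is therefore $O_P(n^\epsilon L)$. By (2.4) this is $o_P((nh)^{1/2})$ for small $\epsilon$. Q.E.D.

By Kolmogorov's criterion with $r=4$, the processes $t\mapsto(nh)^{-1/2}(\tilde S_n(x+ht)-\tilde S_n(x))$ are tight on compact intervals, uniformly in $x$. Their oscillations over unit intervals have bounded means, so

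$$(2.9)\quad E\sup_{|t|\le T}|\tilde S_n(x+ht)-\tilde S_n(x)|\le CT(nh)^{1/2},\qquad T\ge1.$$

Given finitely many bounded sequences $x_{n,u}$, define the local empirical processes

$$W_{n,u}(t)=(nh)^{-1/2}\big(S_n(x_{n,u}+ht)-S_n(x_{n,u})\big),\qquad t\in\mathbb R .$$

THEOREM 2.2. *Under the conditions of Theorem 2.1, suppose that the limits*

$$(2.10)\quad c_k^{uv}(I,J)=\lim_n h^{-1}P(X_0\in x_{n,u}+hI,\ X_k\in x_{n,v}+hJ)$$

*exist for all $k\ge0$, all $u,v$ and all bounded intervals $I,J$. Then the $W_{n,u}$ converge jointly in distribution, uniformly on compact sets, to continuous centred Gaussian processes $W_u$ with $W_u(0)=0$ and*

$$(2.11)\quad EW_u\{I\}W_v\{J\}=c_0^{uv}(I,J)+\sum_{k\ge1}\big(c_k^{uv}(I,J)+c_k^{vu}(J,I)\big).$$

*The terms of the series are $O(k^{-\kappa})$. The statement also holds along subsequences.*

PROOF. Tightness follows from Theorem 2.1. For the finite-dimensional distributions, (2.2) and (2.6) allow us to replace $S_n$ by $S_{n,m_0}$.

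By (1.5) and (1.6), the covariance of $1\{X_{0,m_0}\in x_{n,u}+hI\}$ and $1\{X_{k,m_0}\in x_{n,v}+hJ\}$ is $O(h(h+k^{-\kappa}))$ for $1\le k<m_0$. It vanishes for $k\ge m_0$. For fixed $k$ it equals $h\,c_k^{uv}(I,J)+o(h)$, by (1.7) and $w=o(h)$. Since $m_0h\to0$, the covariances of the normalized sums converge to (2.11).

For a linear combination of increments, divide the indices into alternating blocks of lengths $\lfloor L\rfloor$ and $m_0$. By (2.5), the short blocks contribute variance $O(nh\,m_0/L)=o(nh)$. The sums over the long blocks are independent and bounded by $CL=o((nh)^{1/2})$. Lindeberg's theorem applies. Q.E.D.

We shall also need a crude global bound. Since $X_{k,k}$ is independent of $X_0$, (1.7) gives $\operatorname{Var}S_n(x)\le Cn$. Apply Chebyshev's inequality at $\lceil n^{1/3}\rceil$ equally spaced quantiles of $F$, and use monotonicity between them. This shows that

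$$(2.12)\quad \sup_{x\in\mathbb R}|S_n(x)|=O_P(n^{2/3}).$$

## 3. A DICHOTOMY FOR CLOSE RETURNS

We now evaluate the limits (2.10). Call a lag $k\ge1$ *resonant* if $X_k-\rho X_0$ has an atom for some $\rho\in\mathbb R$.

LEMMA 3.1. *Under Assumption 1.1, $X_k-\rho X_0$ has an atom if and only if $Z_0$ has an atom and*

$$(3.1)\quad a_{j+k}=\rho a_j\quad\textit{for all sufficiently large }j.$$

*In that case $\rho=\rho_k$ is unique and $0<|\rho_k|<1$. If resonant lags exist, they are the multiples of the smallest one, $k_0$, and $\rho_{jk_0}=\rho_{k_0}^{\,j}$.*

PROOF. By a theorem of Lévy (1931), a convergent series of independent variables has an atom if and only if the product of the largest atom masses of its terms is positive. Apply this to

$$X_k-\rho X_0=\sum_{0\le j<k}a_jZ_{k-j}+\sum_{j\ge0}(a_{j+k}-\rho a_j)Z_{-j}.$$

Since $a_0\neq0$ and $Z_0$ is nondegenerate, the first assertion follows.

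If $Z_0$ has an atom, infinitely many $a_j$ are nonzero, because $F$ is continuous. Also $a_j\to0$. Hence $\rho$ is unique and $0<|\rho|<1$. Finally, the set of lags satisfying (3.1) is closed under sums and positive differences. Q.E.D.

Condition (3.1) says that $X_i-\rho X_{i-k}$ is a finite moving average.

The next lemma is a planar version of Wiener's theorem on atoms. Its proof counts additive quadruples, as in Gowers (1998), and then uses the majority argument of Blum, Luby and Rubinfeld (1993).

LEMMA 3.2. *Let $(X,Y)$ have characteristic function $\psi$. Suppose that $X$ has a bounded density $f$, and that $Y-\rho X$ has no atom for any real $\rho$. Then*

$$(3.2)\quad \frac1{2T}\int_{-T}^T\int_{-\infty}^\infty|\psi(s,t)|^4\,ds\,dt\to0,\quad\textit{as }T\to\infty .$$

PROOF. Let $K_x$ be the conditional law of $Y$ given $X=x$, and $K_x^-$ its reflection. Define the finite measures

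$$\nu_u=\int f(x+u)f(x)\,(K_{x+u}*K_x^-)\,dx,\qquad u\in\mathbb R.$$

Their total mass is square integrable in $u$. The function $\psi(\cdot,t)$ is the Fourier transform of $x\mapsto f(x)\hat K_x(t)$. Plancherel's theorem therefore gives

$$\int|\psi(s,t)|^4ds=2\pi\int|\hat\nu_u(t)|^2du.$$

By Wiener's theorem and dominated convergence, the left side of (3.2) tends to $2\pi\int\sum_y\nu_u(\{y\})^2du$.

Suppose that this limit is positive. Each atom of $K_x$, or of $\nu_u$ after normalization, is a quantile of rational order, and these quantiles are measurable in $x$ or $u$. Each atom of $K_{x+u}*K_x^-$ is a difference of atoms of $K_{x+u}$ and $K_x$. By countability there are measurable functions $\pi_1,\pi_2,e$ and a planar set $E$ of positive measure on which

$$(3.3)\quad \pi_2(x+u)-\pi_1(x)=e(u),\qquad f(x)K_x(\{\pi_1(x)\})>0 .$$

Translate to a density point of $E$ and dilate both coordinates by the same factor. This preserves the form of (3.3). We may thus assume that $[-1,1]^2\setminus E$ has measure less than $1/20$.

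Fix $|v|\le1/2$. For all $(x,u)\in[-\frac12,\frac12]^2$ outside a set of measure less than $1/10$, both $(x,u)$ and $(x+v,u-v)$ belong to $E$. For such pairs,

$$\pi_1(x+v)-\pi_1(x)=e(u)-e(u-v).$$

Fixing a suitable $u$, we find a number $A(v)$ such that

$$(3.4)\quad \pi_1(x+v)-\pi_1(x)=A(v)$$

for all $x\in[-\frac12,\frac12]$ outside a set of measure less than $1/10$. The number $A(v)$ is the median of the left side, so $A$ is measurable.

Let $|v|,|v'|\le1/4$. Since $3/10<1/2$, there is an $x\in[-\frac14,\frac14]$ such that (3.4) holds for each of $(x,v)$, $(x+v,v')$ and $(x,v+v')$. Hence $A(v+v')=A(v)+A(v')$. A measurable, locally additive function is linear, so $A(v)=\rho v$ on $[-\frac14,\frac14]$ for some $\rho$.

By Fubini's theorem there is an $x_0$ such that $\pi_1(x_0+v)=\pi_1(x_0)+\rho v$ on a subset of $[-\frac14,\frac14]$ of measure at least $9/20$. The inequality in (3.3) fails on a subset of $[-1,1]$ of measure at most $1/40$. Thus $\pi_1$ agrees with an affine function on a set of positive measure on which $f(x)K_x(\{\pi_1(x)\})>0$. So $(X,Y)$ lies on a nonvertical line with positive probability, contrary to the hypothesis. Q.E.D.

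THEOREM 3.1. *Let Assumptions 1.1 and 1.3 hold, and let $k\ge1$.*

(i) *If $k$ is not resonant, then*

$$(3.5)\quad \sup_{x,y}P(|X_0-x|\le h,\ |X_k-y|\le h)=o(h),\quad\textit{as }h\downarrow0 .$$

(ii) *If $k$ is resonant, then for each $d\in\mathbb R$ the measure $P(X_0\in\cdot\,,\ X_k-\rho_kX_0=d)$ has a continuous density $f_{k,d}$. Let $h=h_n\to0$, $x_n\to x$ and $y_n\to y$, and put $d=y-\rho_kx$ and $z_n=(y_n-\rho_kx_n-d)/h$. Then, for bounded intervals $I,J$,*

$$(3.6)\quad h^{-1}P(X_0\in x_n+hI,\ X_k\in y_n+hJ)=f_{k,d}(x)\,\big|I\cap\rho_k^{-1}(J+z_n)\big|+o(1).$$

PROOF. (i) If $Z_0$ has no atoms, condition on all errors except $Z_k$. The probability in (3.5) is then at most $Ch\sup_zP(|a_0Z_k-z|\le h)=o(h)$.

Otherwise (1.4) holds. The characteristic function $\psi$ of $(X_0,X_k)$ satisfies

$$|\psi(s,t)|\le\prod_{j\ge0}|\chi(a_js+a_{j+k}t)|,$$

so $\sup_t\int|\psi(s,t)|^pds<\infty$. Put $\lambda=(1-p)/(4-p)\in(0,1)$. Hölder's inequality gives

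$$\int|\psi(s,t)|\,ds\le C\Big(\int|\psi(s,t)|^4ds\Big)^\lambda .$$

By the concentration inequality of Esseen (1966), the left side of (3.5) is at most $Ch^2\iint_{|s|,|t|\le1/h}|\psi|$. By Jensen's inequality this is at most

$$Ch\Big(h\int_{|t|\le1/h}\int|\psi(s,t)|^4\,ds\,dt\Big)^\lambda,$$

which is $o(h)$ by Lemma 3.2.

(ii) Here $Z_0$ has an atom, so (1.4) holds. Choose $N$ such that (3.1) holds for $j\ge N$. Write $X_0=X'+T$ with $T=\sum_{j\ge N}a_jZ_{-j}$, and put $D=X_k-\rho_kX_0$. Then $T$ is independent of $(X',D)$.

In (1.4) take $t_j=0$ for $j\ge N$, and average over $t_0,\dots,t_{N-1}\in[-R,R]$. We have $|\chi|^p\ge|\chi|^2$, and the averages of $|\chi|^2$ tend to the sum of the squared atom masses of $Z_0$, which is positive. Letting $R\to\infty$, Fatou's lemma gives $\int\prod_{j\ge N}|\chi(a_js)|^pds<\infty$. Hence $T$ has a bounded continuous density $g$, and

$$f_{k,d}(x)=E[g(x-X')1\{D=d\}]$$

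is continuous. The left side of (3.6) equals

$$E\int_Ig(x_n+hs-X')\,1\{D+\rho_k(x_n+hs)\in y_n+hJ\}\,ds .$$

On $\{D\ne d\}$ the indicator is eventually zero. On $\{D=d\}$ it equals $1\{\rho_ks\in J+z_n\}$. Dominated convergence gives (3.6). Q.E.D.

For resonant $k$ we write

$$(3.7)\quad q_k(x,y)=f_{k,\,y-\rho_kx}(x).$$

The symbol $\sum^*$ denotes a sum over the resonant lags, and is zero if there are none. Theorems 2.2 and 3.1 together give the following.

COROLLARY 3.1. *Let Assumptions 1.1–1.3 and condition (2.1) hold. The local empirical processes at finitely many fixed continuity points of $f$ converge jointly to centred Gaussian processes $W_x$ with*

$$(3.8)\quad EW_x\{I\}W_y\{J\}=1\{x=y\}f(x)|I\cap J|+\sum\nolimits^*\big[q_k(x,y)|I\cap\rho_k^{-1}J|+q_k(y,x)|J\cap\rho_k^{-1}I|\big].$$

*If there is no resonant lag, the limits are independent Brownian motions.*

## 4. DENSITY AND MODE ESTIMATION

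For a window $\ell=\ell_n$ put

$$\hat f_n(x)=(n\ell)^{-1}\#\{i\le n:\ x-\tfrac12\ell<X_i\le x+\tfrac12\ell\},\qquad f_n=E\hat f_n.$$

Let $\hat\theta_n$ be any measurable maximizer of $\hat f_n$.

THEOREM 4.1. *Let Assumptions 1.1–1.3 hold, let $h=\ell_n$ satisfy (2.1), and let $f$ be continuous at $x$. Then*

$$(4.1)\quad (n\ell_n)^{1/2}(\hat f_n(x)-f_n(x))\xrightarrow{d}N\Big(0,\ f(x)+2\sum\nolimits^*q_k(x,x)\Big).$$

*The sum is nonzero for at most countably many $x$.*

PROOF. Take $I=J=(-\frac12,\frac12]$ in (3.8). If $q_k(x,x)>0$, then $(1-\rho_k)x$ is an atom of $X_k-\rho_kX_0$, which proves the last assertion. Q.E.D.

The mode may be one of these exceptional points (see Section 5). Even then, the limit law of the mode estimator with a shrinking window is unaffected.

THEOREM 4.2. *Let Assumptions 1.1 and 1.2 hold. Let $f$ be twice continuously differentiable near $\theta$, with $f''(\theta)<0$ and $\sup_{|x-\theta|\ge\epsilon}f(x)<f(\theta)$ for all $\epsilon>0$. Let $\ell_n\to0$ and $n\ell_n^5\to\infty$. Then for large $n$ the function $f_n$ has a unique maximizer $\theta_n=\theta+o(\ell_n)$, and*

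$$(4.2)\quad (n\ell_n^2)^{1/3}(\hat\theta_n-\theta_n)=O_P(1).$$

*If Assumption 1.3 also holds, then*

$$(4.3)\quad (n\ell_n^2)^{1/3}(\hat\theta_n-\theta_n)\xrightarrow{d}\Big(\frac{8f(\theta)}{f''(\theta)^2}\Big)^{1/3}V .$$

PROOF. Choose a small closed interval $U$ around $\theta$. On $U$ we have $f_n''\to f''$ uniformly and, for large $n$, $f_n''\le-c$. Off $U$ we have $f_n\le f(\theta)-c$. Since $f_n'(\theta)=o(\ell)$, the assertions about $\theta_n$ follow. By (2.12), $\sup|\hat f_n-f_n|=o_P(1)$, so $P(\hat\theta_n\in U)\to1$.

Put $h=(n\ell^2)^{-1/3}$ and $x_{n,\pm}=\theta_n\pm\ell/2$. Then (2.1) holds and $\ell/h\to\infty$. The variable $\hat t_n=(\hat\theta_n-\theta_n)/h$ maximizes

$$(4.4)\quad H_n(t)=W_{n,+}(t)-W_{n,-}(t)+h^{-2}\big(f_n(\theta_n+ht)-f_n(\theta_n)\big).$$

The last term is at most $-ct^2$ while $\theta_n+ht\in U$. It tends to $f''(\theta)t^2/2$ uniformly on compact sets.

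By (2.2), replacing $S_n$ by $\tilde S_n$ changes $H_n$ by $o_P(1)$ on this range. Consider the event that this change is at most 1 and $\hat\theta_n\in U$. Since $H_n(\hat t_n)\ge0$, the relation $2^j\le|\hat t_n|<2^{j+1}$, for large $j$, forces one of the two modified local processes to exceed $c4^j$ in absolute value on $|t|\le2^{j+1}$. By (2.9) this has probability at most $C2^{-j}$. Summing over $j$ proves (4.2).

It remains to compute (2.10) for $u,v\in\{+1,-1\}$. Clearly $c_0^{uv}(I,J)=1\{u=v\}f(\theta)|I\cap J|$. For a nonresonant lag the limit is zero by (3.5). For a resonant lag apply (3.6) with $x=y=\theta$. Here

$$z_n=\frac{(v-\rho_ku)\,\ell/2+o(\ell)}{h},$$

and $|z_n|\to\infty$ because $|\rho_k|<1$. The limit is again zero.

By Theorem 2.2, $H_n$ converges to $(2f(\theta))^{1/2}B(t)+f''(\theta)t^2/2$. The argmax theorem (van der Vaart and Wellner (1996, Theorem 3.2.2)) states that tight maximizers converge in distribution if the processes converge uniformly on compact sets to a continuous process with a unique maximizer. Brownian scaling now gives (4.3). Q.E.D.

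The windows $\ell_n=n^{-(1-\beta)/5}$, $0<\beta<1/2$, of Chanda and Ruymgaart are covered. If $f$ is three times continuously differentiable near $\theta$, then $f_n'(\theta)=\ell^2f'''(\theta)/24+o(\ell^2)$. For $\ell_n=n^{-1/8}$, relation (4.3) then becomes

$$n^{1/4}(\hat\theta_n-\theta)\xrightarrow{d}\Big(\frac{8f(\theta)}{f''(\theta)^2}\Big)^{1/3}V-\frac{f'''(\theta)}{24f''(\theta)} .$$

For a fixed window the resonant lags need not disappear.

THEOREM 4.3. *Let Assumptions 1.1–1.3 hold and let $\ell_n=\ell$ be fixed. Suppose that $F(x+\ell/2)-F(x-\ell/2)$ has a unique maximizer $\theta_\ell$, that $f$ is continuously differentiable near $x_\pm=\theta_\ell\pm\ell/2$, and that $b=f'(x_-)-f'(x_+)>0$. Put $f_0=f(x_-)=f(x_+)$ and*

$$\beta_k=\frac{q_k(x_+,x_+)+q_k(x_-,x_-)-q_k(x_+,x_-)-q_k(x_-,x_+)}{2f_0}.$$

*Let $G$ be the continuous centred Gaussian process with $G(0)=0$ and*

$$(4.5)\quad EG\{I\}G\{J\}=|I\cap J|+\sum\nolimits^*\beta_k\big(|I\cap\rho_k^{-1}J|+|J\cap\rho_k^{-1}I|\big).$$

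*Then $G(t)-t^2$ almost surely has a unique maximizer $V_G$, and*

$$(4.6)\quad n^{1/3}(\hat\theta_n-\theta_\ell)\xrightarrow{d}(8f_0/b^2)^{1/3}\,V_G .$$

*If there is no resonant lag, $V_G$ has the law of $V$.*

PROOF. We have $f_0>0$, since otherwise $f'(x_\pm)=0$. Take $h=n^{-1/3}$. Consistency and tightness follow as in the preceding proof. By Corollary 3.1 the rescaled criterion converges to $(2f_0)^{1/2}G(t)-bt^2/2$. By (2.9) and the Borel–Cantelli lemma, $G(t)=o(|t|^{3/2})$ almost surely as $|t|\to\infty$, so a maximum is attained.

By Kim and Pollard (1990, Lemma 2.6), a continuous Gaussian process has almost surely at most one maximizer if all its increments have positive variance. To verify this, note that replacing $I,J$ in (4.5) by $\lambda I,\lambda J$ multiplies the covariance by $|\lambda|$.

Suppose that $G(s)=G(t)$ almost surely for some $s\ne t$ with $|s|\le|t|$. Then $G(\lambda s)=G(\lambda t)$ for all $\lambda$. If $|s|<|t|$, iteration gives $G(t)=\lim_jG(t(s/t)^j)=0$, whence $G\equiv0$. If $s=-t$, then $G$ is even. Both conclusions are false: since $\sup_k|\rho_k|<1$, for a short interval $I$ around 1 the variables $G\{I\}$ and $G\{-I\}$ are independent with variance $|I|$.

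The argmax theorem and the scaling property give (4.6). Q.E.D.

In two situations Assumption 1.3 can be dropped, provided that the window is chosen generically.

THEOREM 4.4. *Let Assumptions 1.1 and 1.2 hold.*

(i) *Suppose that $\sum a_jz^j$ is rational with no pole in $|z|\le1$, so that $X$ is a causal ARMA process. Let $f$ and $\ell_n$ be as in Theorem 4.2, and let $\Lambda$ be uniform on $[1,2]$ and independent of the sample. Then (4.3) holds with $\Lambda\ell_n$ in place of $\ell_n$ throughout.*

(ii) *Suppose that $f$ is symmetric about $\theta$. For almost every $\ell$ at which $F$ and $f$ satisfy the conditions of Theorem 4.3, relation (4.6) holds with $V$ in place of $V_G$.*

PROOF. (i) We may assume that $Z_0$ has an atom, so that infinitely many $a_j$ are nonzero. We first show that, for fixed $k\ge1$, either sign and any $\epsilon_n\to0$,

$$(4.7)\quad P\big(|X_0-\theta|\le2\ell,\ |(X_k-\theta)\pm(X_0-\theta)|\le\epsilon_n\ell\big)=o(\ell).$$

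For large $m$ the sequences $a^{(m)}=(a_{m+j})_{j\ge0}$ are nonzero elements of a finite-dimensional space $\mathcal E$ of exponentially decreasing sequences. The shift is invertible on $\mathcal E$ and has its eigenvalues in $|z|<1$. In particular $\|a^{(m+1)}\|\ge c\|a^{(m)}\|$. Since $a_jZ_{-j}\to0$ almost surely, the Borel–Cantelli lemma gives $E\log^+|Z_0|<\infty$. Hence $\sum b_jZ_{-j}$ converges for every $b\in\mathcal E$. Its law is weakly continuous in $b$, and by Lévy's theorem it has no atoms when $b\ne0$.

Choose $m=m_n$ with $\|a^{(m)}\|\asymp\ell$. Then $a^{(m)}/\ell$ and $(a^{(m+k)}\pm a^{(m)})/\ell$ stay in a compact subset of $\mathcal E\setminus\{0\}$. Let $T$ and $D$ be the parts of $X_0$ and of $X_k\pm X_0$ that involve $Z_{-j}$, $j\ge m$. By compactness,

$$T=O_P(\ell),\qquad\sup_zP(|D-z|\le\epsilon_n\ell)\to0 .$$

As in (1.5), $P(X_0-T\in I)\le C(|I|+\ell)$. Split the event in (4.7) according as $|T|>K\ell$ or not. In the first case condition on $T$. In the second, note that $|X_0-T-\theta|\le(K+2)\ell$ and condition on the $Z_i$ with $i>-m$. The probability is at most

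$$C\ell\,P(|T|>K\ell)+C(K+2)\ell\cdot o(1).$$

Letting $n\to\infty$ and then $K\to\infty$ proves (4.7).

For the window $\lambda\ell$, $1\le\lambda\le2$, the endpoints are $x_\pm(\lambda)=\theta\pm\lambda\ell/2+o(\ell)$, uniformly in $\lambda$. Differentiating $f(x_+)=f(x_-)$ and $x_+-x_-=\lambda\ell$ gives $x_\pm'(\lambda)\sim\pm\ell/2$. Put $h=(n\ell^2)^{-1/3}$. For given $X_0$, the set of $\lambda$ with $|X_0-x_u(\lambda)|\le Kh$ has measure $O(h/\ell)$. Fubini's theorem and (4.7) therefore give

$$\int_1^2h^{-1}P\big(|X_0-x_u(\lambda)|\le Kh,\ |X_k-x_v(\lambda)|\le Kh\big)\,d\lambda\to0 .$$

Every subsequence thus has a further subsequence along which, for almost all $\lambda$, all limits (2.10) with $k\ge1$ vanish. Along it the proof of Theorem 4.2 gives (4.3) for these $\lambda$. Integration over $\lambda$ completes the argument.

(ii) Here $\theta_\ell=\theta$. By Lemma 3.1, $X_k\pm X_0$ has no atoms. Let $g_\epsilon$ be the density of $X_0$ restricted to the event $\big||X_k-\theta|-|X_0-\theta|\big|\le\epsilon$. Then $g_\epsilon\downarrow0$ almost everywhere as $\epsilon\downarrow0$ through the rationals. By Lebesgue's differentiation theorem, for almost every $x$,

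$$\limsup_{h\downarrow0}h^{-1}P\big(|X_0-x|\le h,\ \big||X_k-\theta|-|x-\theta|\big|\le h\big)\le2\inf_\epsilon g_\epsilon(x)=0 .$$

For almost every $\ell$, all limits (2.10) with $k\ge1$ therefore vanish at $\theta\pm\ell/2$. The proof of Theorem 4.3 applies with $G=B$. Q.E.D.

## 5. DISCUSSION AND EXAMPLES

THE DECAY CONDITION. Suppose that $a_k=O(k^{-\tau})$. For errors of finite variance, (1.3) holds with $\kappa=\tau-1/2$, so $\tau>3/2$ suffices. For symmetric stable errors of index $\mu<2$, the left side of (1.3) is $O(m^{1-\tau\mu})$, so $\tau>3/\mu$ suffices. For $\mu\le1$ the condition of Chanda and Ruymgaart is $\tau>1+5/\mu$.

In general they assume that the remainder after $O(n^\beta)$ terms is $O(n^{-\alpha})$ outside an event of probability $O(n^{-\rho})$, where $\beta<1/2<\alpha$ and $\rho>2$. By independence, the infimum over $c_m$ of the left side of (1.3) is nonincreasing in $m$. Their assumption therefore gives (1.3) with $\kappa=\min\{\alpha,1\}/\beta>1$.

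THE INTEGRABILITY CONDITION.

PROPOSITION 5.1. *Let the errors be nondegenerate and let (1.2) converge. Condition (1.4) holds for some $p<1$ in each of the following cases.*

(a) *The errors are infinitely divisible and $\int|\varphi|^p<\infty$ for some $p<1$.*

(b) *The errors are arbitrary, and $\sum_{j:|a_j|\le\epsilon}a_j^2\big/\big(\epsilon^2\log(1/\epsilon)\big)\to\infty$ as $\epsilon\downarrow0$.*

(c) *We have $\inf|\chi|>0$ and $\varphi(s)=O(|s|^{-\sigma})$, where $\sigma$ is large enough in terms of $\inf|\chi|$.*

PROOF. Let $Z_j'$ be i.i.d. with characteristic function $\chi_1$. Suppose that $X'=\sum a_jZ_j'$ converges and has a characteristic function $\varphi_1\in L^2$. Then

$$(5.1)\quad \int\prod_j|\chi_1(a_js+t_j)|^2ds\le\int|\varphi_1(s)|^2ds .$$

Indeed, if only finitely many $t_j$ are nonzero, $\prod_j\chi_1(a_js+t_j)$ is the Fourier transform of a complex measure dominated by the law of $X'$, and Plancherel's theorem applies. Fatou's lemma gives the general case. It thus suffices to find such a $\chi_1$ with $|\chi|^p\le|\chi_1|^2$.

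In case (a) take $\chi_1=|\chi|^{p/2}$, so that $\varphi_1=|\varphi|^{p/2}$.

In the other cases take $p=1/2$ and the compound Poisson characteristic function $\chi_1=\exp(-(1-|\chi|^2)/8)$. Then $\chi_1\ge|\chi|^{1/4}$. This also shows that $\varphi_1$ is continuous at 0, so that the series $X'$ converges. Nondegeneracy gives $1-|\chi(t)|^2\ge ct^2$ for $|t|\le t_*$, for some $t_*>0$. Hence

$$\varphi_1(s)\le\exp\Big(-cs^2\sum_{j:|a_j|\le t_*/|s|}a_j^2\Big),$$

which in case (b) decreases faster than any power. In case (c), $\chi_1\le|\chi|^c$ with $c$ depending only on $\inf|\chi|$, so $\sigma\ge1/c$ suffices. Q.E.D.

Case (a) covers Poisson, negative binomial and compound Poisson errors whenever $f'$ is absolutely continuous with $f''$ integrable, since then $\varphi(s)=O(s^{-2})$. Case (b) covers every nondegenerate error law when $|a_j|\asymp j^{-\tau}$.

A SMOOTH VERSION OF ROSENBLATT'S PROCESS. Let $a_j=2^{-j-1}$ and let the errors be binomial $(4,\frac12)$. Then $X$ is the sum of four independent copies of Rosenblatt's process. It is not strongly mixing, because $2^kX_k-X_0$ is an integer. Its density is the cubic spline on $[0,4]$, with $\theta=2$, $f(2)=2/3$ and $f''(2)=-2$. By (5.1), condition (1.4) holds with $p=1/2$.

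Every lag is resonant, with $\rho_k=2^{-k}$. Put $N=2^k$. Then $NX_k-X_0$ is independent of $X_0$ and is a sum of four independent variables uniform on $\{0,\dots,N-1\}$. It takes the value $2(N-1)$ with probability $(2N^2+1)/(3N^3)$. Consequently $\sum^*q_k(2,2)=\frac57f(2)$.

The asymptotic variance of the density estimator at the mode is thus $17/7$ times its value for independent data. Nevertheless, for $\ell_n\to0$ with $n\ell_n^5\to\infty$,

$$(n\ell_n^2)^{1/3}(\hat\theta_n-2)\xrightarrow{d}(4/3)^{1/3}V,$$

exactly as for independent data.

A FIXED WINDOW WITH A DIFFERENT LIMIT LAW. Let $\varphi(s)=(1-is)^{-3}(1+is)^{-1}$. The corresponding density is

$$f(x)=\tfrac18e^x\quad(x\le0),\qquad f(x)=\tfrac18(2x^2+2x+1)e^{-x}\quad(x\ge0),$$

which is strictly unimodal and twice continuously differentiable. For every $0<\rho<1$ it is the marginal density of $X_i=\rho X_{i-1}+Z_i$ with the compound Poisson errors given by $\chi(s)=\varphi(s)/\varphi(\rho s)$; compare Gaver and Lewis (1980). All our assumptions hold. The variable $X_k-\rho^kX_0$ is independent of $X_0$ and has a single atom, at 0, of mass $\rho^{4k}$.

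Let $\ell>0$ solve $e^\ell=2\ell^2+2\ell+1$. Then $x_-=0$, $x_+=\ell$ and $\beta_k=\rho^{4k}/2$, so $\operatorname{Var}G(1)=(1-\rho^4)^{-1}$.

To compare $V_G$ with $V$, put $M(c)=E\max_t(G(t)-ct^2)$. This is finite by Fernique's theorem, since $\sup_t|G(t)|/(1+|t|^{3/2})<\infty$ almost surely. Scaling gives $M(c)=c^{-1/3}M(1)$. Also $M(c)\ge M(1)-(c-1)EV_G^2$ for all $c>0$, with equality at $c=1$. Differentiating there gives

$$EV_G^2=\tfrac13M(1)\ge\tfrac13E(G(1)-1)^+ .$$

For Brownian motion this identity is in Janson (2013). The right side tends to infinity as $\rho\uparrow1$. Thus, for one marginal density and one window, the limit law can have an arbitrarily large second moment.

THE EXPONENT $p=1$. Let $Z_j$ be the difference of two independent Bernoulli $(\frac12)$ variables. Start from $a_j=2^{-j-1}$ and interchange $a_{2i}$ and $a_{2i+1}$ whenever $i$ is a square. The marginal density is triangular, and (5.1) gives (1.4) with $p=1$. Relation (3.1) fails for every $k$, so no lag is resonant.

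However, the event $Z_1=Z_0=\dots=Z_{-N}=0$ has probability $2^{-N-2}$ and implies $|X_0|,|X_1|\le2^{-N}$. Hence (3.5) fails for $k=1$. In Theorem 3.1, therefore, the requirement $p<1$ cannot be relaxed to $p=1$, nor replaced by Lipschitz continuity of $f$.

We do not know whether a bounded second derivative of $f$ suffices for Theorem 3.1 with every error law. The extension of Section 2 to two-sided filters is also left open, since (1.6) depends on one-sidedness.
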